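# A short proof of the error bounds for the variable target Markov random field scalable particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based particle filters track spatiotemporal Markov random fields with a local error that grows neither with time nor with the number of targets. Ning (2024) stated explicit bias and variance bounds of this kind for fields of varying dimension. We derive both, in sharper form, from one contraction estimate for the Gibbs sampler. For the bias, we write the cluster filter as a reweighting of the exact smoothing law. For the variance, we prove a one-step recursion. The original proof uses three properties that do not follow from its listed assumption. We assume nothing beyond these, and we show that the printed statements fail if any one of them is dropped.

**Keywords:** Markov random fields, sequential Monte Carlo, curse of dimensionality, Dobrushin condition, Poisson equation.

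## 1. Introduction

Subsection 1.1 recalls the problem and the existing proofs. Subsection 1.2 describes the new argument and its scope, and Subsection 1.3 is a guide to the rest.

### 1.1. Background and motivation

The number of particles required by an ordinary particle filter typically grows exponentially with the dimension (Bengtsson et al., 2008). Rebeschini and van Handel (2015) showed that updating small blocks of sites separately gives dimension-free local errors when interactions are weak. Their analysis was extended to weaker mixing in time (Rebeschini and van Handel, 2014), to changing partitions (Bertoli and Bishop, 2014), and to parameter learning (Ning and Ionides, 2023). Building on the tracking model of Khan et al. (2005), Ning (2024) allowed targets to enter and leave. The resulting algorithm is the variable target Markov random field scalable particle filter (VT-MRF-SPF).

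These proofs share a scheme. The error is telescoped over time, and one-step errors are combined with stability theorems for the exact filter and for the cluster filter. A separate argument establishes decay of correlations for the cluster filter. In Ning (2024) this takes seven auxiliary results, five of which verify Dobrushin's condition by a case analysis over entering and leaving targets.

### 1.2. Our contributions

We prove the main result of Ning (2024), namely Theorems 3.2 and 3.4 there and their sum. We need neither stability theorem, no induction on correlations, and no such case analysis. There are two observations.

1. Clustering multiplies the predictive density by a function of the current state. The cluster filter is therefore a marginal of the exact smoothing law tilted by one extra potential per time. A single comparison handles all times together.
2. Given their ancestors, the new particles are independent across clusters. The Poisson equation splits a test function into one centered term per cluster, and each term is an ordinary importance sampling error. This gives a recursion of the form $e_s\le CN^{-1/2}+e_{s-1}/2$.

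Read with only their listed assumption, the two printed theorems are false (Section 4). We prove them under the conditions that their original proof uses, one of which we weaken (Subsection 3.3).

The tools are known, and we include their proofs. Lemma S1.1 is the oscillation estimate of Dobrushin (1970) and Föllmer (1982), with coefficients bounded as in Simon (1979). Its Markov chain form follows Rebeschini and van Handel (2014), and its Poisson equation form follows Bresler and Nagaraj (2019) and Reinert and Ross (2019). The computation tree in Lemma S1.2 is adapted from Rebeschini and van Handel (2015), who used it for the variance. Our treatment of a random normalizing constant is standard (see Agapiou et al., 2017).

### 1.3. Organization of the paper

Section 2 gives the model, Section 3 the results, and Section 4 the counterexamples. The proofs are in Sections S1 and S2, which are included below and do not depend on Section 4.

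## 2. Model description

Let $V$ be a finite set with a metric $d$, partitioned into regions $R\in\mathcal R$. Each vertex $v$ has a Polish state space with reference measure $\psi^v$, and $\psi$ denotes any product of these measures. The targets present at time $s$ form the identifier set $k_s\subseteq V$. The neighborhood of $v\in k_s$ is $N_s(v)=\{w\in k_s:0<d(v,w)\le r\}$.

As in the filtering recursions of Ning (2024), the identifiers and observations are fixed, and we omit them from the notation. Let $z$ and $x$ be configurations on $k_{s-1}$ and $k_s$. For $s\in[T]=\{1,\dots,T\}$, the model has four kinds of factors:

- transition densities $f_s^v(x^v\mid z^v)$ with respect to $\psi^v$, which do not depend on $z$ if $v\notin k_{s-1}$;
- interactions $\widetilde f_s^v(x^v,x^{N_s(v)})$;
- observation likelihoods $g_s^v(x^v)$;
- likelihoods $p_s^R(z^{k_{s-1}\cap R})$ of the new identifiers in region $R$.

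For $A\subseteq k_s$, put
$$
f_s^A(x,z)=\prod_{v\in A}f_s^v(x^v\mid z^v),\qquad g_s^A=\prod_{v\in A}g_s^v,\qquad W_s=\prod_{v\in k_s}\widetilde f_s^v,\qquad p_s=\prod_{R\in\mathcal R}p_s^R .
$$
The transition density of the latent field is $W_sf_s^{k_s}$.

## 3. Main results

We fix notation in Subsection 3.1, define the filters in Subsection 3.2, and list the hypotheses in Subsection 3.3. The two bounds follow in Subsections 3.4 and 3.5.

### 3.1. Graphical notations and distances

Each $k_s$ has a partition $\mathcal B(k_s)$ into clusters. The inner boundary of a cluster is $\partial B=\{v\in B:N_s(v)\not\subseteq B\}$. Distances between sets are minima over pairs, and the distance to the empty set is infinite. Taking maxima over times up to $T$, let

- $b$ be the largest cluster size, written $|\mathcal B|_T^\infty$ by Ning;
- $\Delta$ be the largest value of $1+\operatorname{card}N_s(v)$;
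- $\Delta^{\mathcal R}$ be the largest size of an occupied region;
- $r^{\mathcal R}$ be the largest diameter of a set $k_s\cap R$.

As in Ning (2024), $r,\Delta,\Delta^{\mathcal R},r^{\mathcal R}\ge1$. For nonempty $J$, set
$$
\|\rho-\rho'\|_J=\sup_h|\rho(h)-\rho'(h)|,\qquad 
|||\rho-\rho'|||_J=\sup_h\|\rho(h)-\rho'(h)\|_2 .
$$
Here $h$ ranges over measurable functions of $x^J$ with $|h|\le1$, and $\|\cdot\|_2$ is the $L^2$ norm over the sampling.

For a function $h$ on a product space, $\operatorname{osc}_ih$ is the supremum of the change in $h$ when only coordinate $i$ changes. For $j\ne i$, let
$$
\operatorname{osc}_{ij}h=\sup_{a,a'}\operatorname{osc}_i\big(h|_{x^j=a}-h|_{x^j=a'}\big).
$$
This vanishes unless $h$ depends on both coordinates, and it is at most $2(\sup h-\inf h)$. When clusters are treated as coordinates, changing one vertex at a time gives
$$
\operatorname{osc}_Bh\le\sum_{v\in B}\operatorname{osc}_vh,\qquad 
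\operatorname{osc}_{BB'}h\le\sum_{v\in B,\,w\in B'}\operatorname{osc}_{vw}h. \tag{1}
$$

### 3.2. Problem formulation and algorithm

Prediction and correction produce the probability measures
$$
(\mathsf P_s\rho)(dx)\propto\psi(dx)\int f_s^{k_s}(x,z)\,p_s(z)\,\rho(dz),\qquad 
\mathsf C_s\rho\propto g_s^{k_s}W_s\,\rho .
$$
Let $\mathsf B_s\rho$ be the product of the marginals of $\rho$ on the clusters. Let $\mathsf S^N\rho$ be the empirical measure of $N$ independent draws from $\rho$. The exact filter, the cluster filter and the VT-MRF-SPF start from the same point mass and satisfy, respectively,
$$
\pi_s=\mathsf C_s\mathsf P_s\pi_{s-1},\qquad 
\widetilde\pi_s=\mathsf C_s\mathsf B_s\mathsf P_s\widetilde\pi_{s-1},\qquad 
\widehat\pi_s=\mathsf C_s\mathsf B_s\mathsf S^N\mathsf P_s\widehat\pi_{s-1}.
$$
Ning's theorems and ours concern these operator recursions. Since $W_s$ may couple different clusters, $\widetilde\pi_s$ and $\widehat\pi_s$ need not be product measures.

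### 3.3. Assumption

The following is Assumption 3.1 of Ning (2024).

**Assumption 3.1.** There are positive constants such that
$$
\epsilon_d\le f_s^v\le\epsilon_u,\qquad \epsilon_d'\le\widetilde f_s^v\le\epsilon_u',\qquad \gamma_d\le g_s^v\le\gamma_u,\qquad \kappa_d\le p_s^R\le\kappa_u,
$$
and, with $D=\Delta+\Delta^{\mathcal R}$,
$$
\delta:=1-\frac{\epsilon_d\,\epsilon_d'\,\kappa_d}{\epsilon_u\,\epsilon_u'\,\kappa_u}<\frac1{6Db}. \tag{2}
$$

We take $\delta>0$, enlarging $\kappa_u$ if necessary, and write
$$
\beta=-\frac{\log(6D\delta)}{r+r^{\mathcal R}},\qquad 
\lambda=\log\frac{\epsilon_u}{\epsilon_d},\qquad 
\lambda'=\log\frac{\epsilon_u'}{\epsilon_d'},\qquad 
\lambda''=\log\frac{\kappa_u}{\kappa_d}. \tag{3}
$$

The original proof also relies on three further properties.

**(M)** For $s\in[T]$ and $v\in k_s$, we have $\sum_{w\ne v}\operatorname{osc}_{vw}\log W_s\le4\Delta\lambda'$, and the terms with $d(v,w)>r+r^{\mathcal R}$ vanish.

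**(G)** For $s\in[T]$ and $v\in B\in\mathcal B(k_s)$, we have $d(v,\partial B)\le d(v,k_s\setminus B)$.

**(P)** $\beta>\log b$.

The single-site conditional laws in Ning's supplement are computed as if $\widetilde f_s^v$ were the only factor of $W_s$ involving $x^v$. See, for example, Step 2 in the proof of Proposition S1.4 there. That property gives $\operatorname{osc}_{vw}\log W_s\le2\lambda'\mathbf 1\{w\in N_s(v)\}$, so it implies (M). Property (G) is invoked in Step 4 of the same proof, and (P) at the end of Ning's Section S2.2.

Our two theorems need only (M). Properties (G) and (P) serve to convert them into the printed expressions.

Condition (M) is automatic for pairwise interactions, such as those of Khan et al. (2005). Indeed, only $\widetilde f_s^v$ and $\widetilde f_s^w$ then contribute to $\operatorname{osc}_{vw}\log W_s$, and only when $v$ and $w$ are neighbors. For arbitrary interactions, (M) holds with $(2r,\Delta^2)$ in place of $(r,\Delta)$. Our proofs use $r$ and $\Delta$ only as upper bounds, so both theorems cover all interactions once this replacement is made in (2) and (3).

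### 3.4. Algorithmic bias bound

Define
$$
\ell(J)=\min\big\{d(J,v)+d(v,k_s\setminus B):\ s\in[T],\ v\in B\in\mathcal B(k_s)\big\}.
$$

**Theorem 3.2.** *Under Assumption 3.1 and (M), for $J\subseteq k_T$,*
$$
\|\widetilde\pi_T-\pi_T\|_J\le2\lambda^2\operatorname{card}(J)\,e^{-\beta\ell(J)} .
$$

The bound printed in Theorem 3.2 of Ning (2024) is
$$
\mathcal E_{\rm bias}=\frac{8e^{-\beta}}{1-e^{-\beta}}\Big(1-\frac{\epsilon_d}{\epsilon_u}\Big)\operatorname{card}(J)\max_{s\in[T]}\max_{B\in\mathcal B(k_s)}e^{-\beta d(J,\partial B)} .
$$

**Corollary 3.3.** *If (G) also holds, then $\|\widetilde\pi_T-\pi_T\|_J\le\mathcal E_{\rm bias}/40$.*

This gives the printed strict inequality unless $\mathcal E_{\rm bias}=0$, in which case both sides vanish.

### 3.5. Algorithmic variance bound

**Theorem 3.4.** *Under Assumption 3.1 and (M), for $J\subseteq B\in\mathcal B(k_T)$,*
$$
|||\widetilde\pi_T-\widehat\pi_T|||_J\le\frac{24}{\sqrt N}\Big(\frac{\gamma_u}{\gamma_d}\Big)^{b/2}.
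$$

The bound printed in Theorem 3.4 of Ning (2024) is
$$
\mathcal E_{\rm var}=\frac{64}{\sqrt N}\Big(\frac{\epsilon_u^2\kappa_u}{\epsilon_d^2\epsilon_d'\kappa_d}\Big)^{b}\Big(\frac{\gamma_u\epsilon_u'}{\gamma_d\epsilon_d'}\Big)^{b+b^2}\frac{b\operatorname{card}(J)}{1-be^{-\beta}} .
$$
Both $f_T^{k_T}$ and $W_Tf_T^{k_T}$ integrate to one, so $\epsilon_d'\le1$. Under (P) we therefore have $\mathcal E_{\rm var}\ge64(\gamma_u/\gamma_d)^b/\sqrt N$. Together with Corollary 3.3 and the triangle inequality, this gives the rest of Ning's main result.

**Corollary 3.5.** *Let $J\subseteq B\in\mathcal B(k_T)$. Under Assumption 3.1, (M) and (P), we have $|||\widetilde\pi_T-\widehat\pi_T|||_J<\mathcal E_{\rm var}$. If (G) also holds, then*
$$
|||\widehat\pi_T-\pi_T|||_J<\mathcal E_{\rm bias}+\mathcal E_{\rm var}.
$$

## 4. Counterexamples

This section shows that none of (M), (G) and (P) can be dropped from the printed statements. For (P), take any admissible model with $b\ge2$ and enlarge $\kappa_u$ until $6D\delta$ is just below $1/b$. Then $\beta<\log b$, and $\mathcal E_{\rm var}$ is negative.

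In the remaining examples $d$ is Euclidean, $k_s=V$, and regions are pairs of vertices. Unless specified otherwise, $p_s^R=1/4$ and all other factors equal one.

### 4.1. The bias bound without (G) or (M)

Take $T=2$, states $\pm1$, uniform probability measures $\psi^v$, and $J=\{0\}$. Let $f_2^v(x^v\mid z^v)=1+tx^vz^v$ for all $v$, and let $g_2^a=1+x^a/2$ at one vertex $a$ outside the cluster of $0$. Suppose the law proportional to $p_2\pi_1$ has centered spins and gives $z^0z^a$ the mean $\varrho$. Then
$$
\pi_2(x^0)=t^2\varrho/2,\qquad\widetilde\pi_2(x^0)=0 .
$$
Both models below satisfy Assumption 3.1 for small $t>0$, with $\delta=O(t)$.

*Without (G).* Let $V=\{0,2,n,n+1\}$ and $r=1$, with regions $\{0,2\}$ and $\{n,n+1\}$ and singleton clusters. Put $a=2$ and $p_2^{\{0,2\}}=(1+tz^0z^2)/4$. Then (M) holds and $\varrho=t$. The only boundary vertices are $n$ and $n+1$. Thus $\mathcal E_{\rm bias}\to0$ as $n\to\infty$, while the bias is at least $t^3/2$.

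*Without (M).* Let $V=\{0,\dots,21\}$ and $r=2$, with regions $\{2j,2j+1\}$ and clusters $\{0,\dots,19\}$ and $\{20,21\}$. Put $a=20$ and $\widetilde f_1^v=1+tx^{v-2}x^{v+2}$ for $v=2,6,10,14,18$. Then (G) holds and $\varrho=t^5$, so the bias is at least $t^7/2$. However, $e^{-\beta}=O(t^{1/3})$ and the nearest boundary vertex is $18$, so $\mathcal E_{\rm bias}=O(t^{22/3})$.

### 4.2. The variance bound without (M)

Take $T=1$, states in $\{0,1\}$, and singleton clusters. Let $V$ be a rooted tree of depth $n$ in which each internal vertex has $m$ groups of $m$ children. Take $m\ge9$ and $n$ both odd, so that $V$ can be split into pairs. Add edges so that each group forms a clique with its parent.

If $A$ is the resulting adjacency matrix and $\varepsilon>0$ is small, then $(\frac12+\varepsilon)I+\varepsilon A$ is a Gram matrix. It places adjacent vertices at Euclidean distance $r=1$ and all other pairs at a distance in $(1,2)$.

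Let $\chi$ indicate that at least $52\%$ of the states in a group equal one. For $0<t\le1/8$, give each non-root vertex the factor
$$
\widetilde f_1^v=\Big(1+\frac tm\,x^{\operatorname{parent}(v)}\chi\big(x^{\operatorname{group}(v)}\big)\Big)^{1/m}.
$$
Rescale all interaction factors by a common constant to normalize $W_1$. Then $\delta\le t/m^2$ and $D=m^2+m+3$ for $n\ge3$, so $6D\delta\le7/8$. Hence Assumption 3.1, (G) and (P) hold, and $\mathcal E_{\rm var}\le C/\sqrt N$ at the root, with $C$ independent of $n$.

Let $\bar\chi(a)$ be the mean of $\chi$ under independent Bernoulli$(a)$ states, and put
$$
\Lambda(a)=\Big(1+\frac tm\bar\chi(a)\Big)^m,\qquad \phi(p,\Lambda)=\frac{p\Lambda}{1-p+p\Lambda},\qquad \Psi(a)=\phi\big(\tfrac12,\Lambda(a)\big).
$$
For $t=1/8$ and $m\to\infty$, we have $\Psi(0.51)\to1/2$ and $\Psi(0.53)\to(1+e^{-1/8})^{-1}>0.53$. Fix a large $m$ and decrease $t$ until $\max_{[0.51,1]}(\Psi(a)-a)=0$. Then $t>0$, and the maximum is attained at some $a_*>0.51$.

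Let $\psi^v$ be Bernoulli$(a_*)$ at the leaves and Bernoulli$(1/2)$ elsewhere. Summing out one generation applies $\Psi$ to the marginal of a subtree's root. Hence the root has mean $a_*$ under $\widetilde\pi_1=\pi_1$, for every $n$.

Under $\widehat\pi_1$, the Bernoulli parameters are replaced by independent sample proportions. Let $a_j$ be the expected root mean for a subtree of depth $j$, and let $\widehat p$ be the proportion of heads in $N$ fair tosses. By independence and multilinearity, the random counterpart of $\Lambda$ at the next level has mean $\Lambda(a_j)$. Since $\phi$ is concave in $\Lambda$,
$$
a_{j+1}\le\Psi_N(a_j),\qquad\text{where }\ \Psi_N(a)=\mathbb E\,\phi(\widehat p,\Lambda(a)).
$$
The map $\Psi_N$ is continuous and nondecreasing. Strict concavity of $\phi$ in $p$ for $\Lambda>1$ gives $\Psi_N(a)<\Psi(a)\le a$ on $[0.51,1]$. Thus $a_n<0.51$ for all large $n$.

For every $N$, the error at the root therefore exceeds $a_*-0.51$ on a deep enough tree. This contradicts the bound $C/\sqrt N$. Since $\mathcal E_{\rm bias}=0$ here, the printed bound on the total error fails as well.

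## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32, 405–431.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 316–334. IMS.

Bertoli, F. and Bishop, A. N. (2014). Adaptively blocked particle filtering with spatial smoothing in large-scale dynamic random fields. arXiv:1406.0136.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.* 29. arXiv:1712.05743.

Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15, 458–486.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46, 387–395.

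Khan, Z., Balch, T. and Dellaert, F. (2005). MCMC-based particle filtering for tracking a variable number of interacting targets. *IEEE Trans. Pattern Anal. Mach. Intell.* 27, 1805–1819.

Ning, N. (2024). VT-MRF-SPF: Variable target Markov random field scalable particle filter. arXiv:2404.18857.

Ning, N. and Ionides, E. L. (2023). Iterated block particle filter for high-dimensional parameter learning: beating the curse of dimensionality. *J. Mach. Learn. Res.* 24(82), 1–76.

Rebeschini, P. and van Handel, R. (2014). Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157, 234–281.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25, 2809–2866.

Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.* 29. arXiv:1712.05736.

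Simon, B. (1979). A remark on Dobrushin's uniqueness theorem. *Comm. Math. Phys.* 68, 183–185.

# Supplementary material

## S1. Preliminary proofs

Consider a probability measure $\mu\propto e^H\bigotimes_{i=1}^n\nu_i$, where $H$ is bounded and the $\nu_i$ are finite measures. Let $E_i$ average coordinate $i$ against the probability measure proportional to $e^H\nu_i$, with the other coordinates fixed. Call positive weights $\omega_i$ *admissible* if
$$
\sum_{j\ne i}\omega_j\operatorname{osc}_{ij}H\le2\omega_i\qquad\text{for all }i,
$$
and write $[h]=\sum_i\omega_i\operatorname{osc}_ih$. Admissibility does not depend on the $\nu_i$.

**Lemma S1.1.** *Let the weights be admissible and let $h$ be bounded and measurable.*

*(a) There is a bounded $u$ such that $h-\mu(h)=\sum_i(u-E_iu)$ and $[u]\le2[h]$.*

*(b) If $\mu'\propto e^\Phi\mu$ and $\operatorname{osc}_i\Phi\le c\,\omega_i$ for all $i$, then $|\mu'(h)-\mu(h)|\le c[h]/2$.*

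*Proof.* Along probability measures $\nu_\tau\propto e^{\tau\Phi}\nu$, the derivative of $\nu_\tau(h)$ is $\operatorname{Cov}_{\nu_\tau}(h,\Phi)$. A standard deviation is at most half the range. Hence tilting any probability measure by $e^\Phi$ changes the mean of $h$ by at most
$$
\tfrac14(\sup\Phi-\inf\Phi)(\sup h-\inf h). \tag{S1}
$$

Changing a coordinate $j\ne i$ tilts the measure that defines $E_i$. By (S1),
$$
\operatorname{osc}_jE_ih\le\operatorname{osc}_jh+\tfrac14\operatorname{osc}_{ij}H\,\operatorname{osc}_ih,
$$
while $\operatorname{osc}_iE_ih=0$. Thus $[E_ih]\le[h]-\frac12\omega_i\operatorname{osc}_ih$, and $\bar E=n^{-1}\sum_iE_i$ satisfies $[\bar Eh]\le(1-\frac1{2n})[h]$. Set
$$
u=\frac1n\sum_{k\ge0}\bar E^k\big(h-\mu(h)\big).
$$
Each term has $\mu$-mean zero, so its supremum norm is at most its seminorm $[\,\cdot\,]$ divided by $\min_i\omega_i$. The series therefore converges uniformly. It satisfies $n(u-\bar Eu)=h-\mu(h)$ and $[u]\le2[h]$, which proves (a).

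For (b), let $E_i'$ be the averaging operators of $\mu'$. Since $\mu'E_i'=\mu'$, part (a) gives
$$
\mu'(h)-\mu(h)=\sum_i\mu'(E_i'u-E_iu).
$$
By (S1), this is at most $c[u]/4\le c[h]/2$ in absolute value. ∎

From now on, Assumption 3.1 and (M) are in force. Put $L=\lambda+\lambda'+\lambda''$ and $Q=e^{\beta(r+r^{\mathcal R})}=1/(6D\delta)$. By (2) and $D\ge2$, we have $Q>b$ and $\delta<1/12$. Hence $L=-\log(1-\delta)\le\frac{12}{11}\delta$, and
$$
bDL\le QDL\le\tfrac2{11},\qquad b\lambda\le Q\lambda\le\tfrac1{11}. \tag{S2}
$$

Set $p_{T+1}=1$ and $H_s=\log(W_sp_{s+1})$. A variable $x^v$ occurs in at most $\Delta$ factors of $W_s$ and in at most one factor of $p_{s+1}$. Together with (M), this gives
$$
\operatorname{osc}_vH_s\le DL,\qquad \sum_{w\ne v}\operatorname{osc}_{vw}H_s\le4D(\lambda'+\lambda''). \tag{S3}
$$
Only vertices with $d(v,w)\le r+r^{\mathcal R}$ contribute to the sum.

Define the probability measures $\widetilde\mu_s\propto p_{s+1}\widetilde\pi_s$, so that $\widetilde\mu_T=\widetilde\pi_T$. The marginal of $\mathsf P_s\widetilde\pi_{s-1}$ on $A\subseteq k_s$ has density
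$$
q_s^A(x)=\int f_s^A(x,z)\,\widetilde\mu_{s-1}(dz).
$$
Therefore
$$
\widetilde\mu_s\propto e^{H_s}\bigotimes_{B\in\mathcal B(k_s)}\big(g_s^Bq_s^B\,\psi\big). \tag{S4}
$$

We unroll this recursion into a finite random field $\mathcal T_s$. The field $\mathcal T_0$ is the initial point mass. To build $\mathcal T_s$, take a root configuration $x$ on $k_s$ with measure $e^{H_s}g_s^{k_s}\psi$. For each $B\in\mathcal B(k_s)$, take an independent copy of $\mathcal T_{s-1}$, with root configuration $z_B$. Multiply the joint measure by $\prod_Bf_s^B(x,z_B)$ and normalize. Each coordinate $i$ of $\mathcal T_s$ is a copy of some vertex $v(i)\in V$.

**Lemma S1.2.** *The root marginal of $\mathcal T_s$ is $\widetilde\mu_s$. For every nonempty $A\subseteq V$, the weights $\omega_i=e^{\beta d(A,v(i))}$ are admissible for $\mathcal T_s$.*

*Proof.* By induction, integrating out the copy attached to $B$ produces $q_s^B(x)$. This gives (S4).

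Absorb all factors of a single coordinate into the $\nu_i$. A coordinate then interacts with its own configuration through a copy of some $H_{s'}$. It also occurs in at most two transition factors, one toward the root and one away from it. Each of these joins two copies of the same vertex and contributes at most $2\lambda$ to the mixed oscillation. Interacting coordinates satisfy $\omega_j\le Q\omega_i$. By (S2) and (S3),
$$
\sum_{j\ne i}\omega_j\operatorname{osc}_{ij}H\le Q\omega_i\big(4D(\lambda'+\lambda'')+4\lambda\big)\le4QDL\,\omega_i\le2\omega_i. \qquad∎
$$

This proof does not use the cluster sizes, so it also applies, with the same $\beta$, to the trivial partitions $\{k_s\}$. In that case $\mathcal T_T$ is the exact smoothing law $\rho$ of $(x_0,\dots,x_T)$, whose root marginal is $\pi_T$.

## S2. Proofs of the main theorems

### S2.1. Proof of Theorem 3.2

Define the potential created by clustering,
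$$
\Phi_s=\sum_{B\in\mathcal B(k_s)}\log q_s^B-\log q_s^{k_s}.
$$

**Step 1.** We show that, for $v\in B\in\mathcal B(k_s)$,
$$
\operatorname{osc}_v\Phi_s\le2\lambda^2e^{-\beta d(v,k_s\setminus B)}. \tag{S5}
$$
Let $x$ and $\bar x$ differ only at $v$, and put $h(z)=f_s^v(\bar x^v\mid z^v)/f_s^v(x^v\mid z^v)$. This function takes values in $[e^{-\lambda},e^\lambda]$ and depends at most on $z^v$.

For $A\ni v$, let $\sigma_A$ be the probability measure proportional to $f_s^A(x,\cdot)\,\widetilde\mu_{s-1}$. Then $q_s^A(\bar x)/q_s^A(x)=\sigma_A(h)$, so
$$
\Phi_s(\bar x)-\Phi_s(x)=\log\sigma_B(h)-\log\sigma_{k_s}(h).
$$

The measure $\sigma_B$ is the root marginal of $\mathcal T_{s-1}$ with modified single-coordinate measures. By Lemma S1.2, the weights $e^{\beta d(v,v(i))}$ are admissible for this field. Tilting it further by $f_s^{k_s\setminus B}(x,\cdot)$ changes the root marginal to $\sigma_{k_s}$. Lemma S1.1(b) applies to this tilt with
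$$
c=\lambda e^{-\beta d(v,k_s\setminus B)},\qquad [h]\le e^\lambda-e^{-\lambda}.
$$
Since $h\ge e^{-\lambda}$, we obtain
$$
|\Phi_s(\bar x)-\Phi_s(x)|\le e^\lambda|\sigma_B(h)-\sigma_{k_s}(h)|\le\tfrac c2(e^{2\lambda}-1)\le2\lambda c,
$$
where the last step uses $\lambda\le1/11$. This is (S5).

**Step 2.** By the definition of $\Phi_s$, equation (S4) reads
$$
\widetilde\mu_s(dx)\propto e^{\Phi_s(x)}e^{H_s(x)}g_s^{k_s}(x)\,\psi(dx)\int f_s^{k_s}(x,z)\,\widetilde\mu_{s-1}(dz).
$$
This is the exact recursion with the extra factor $e^{\Phi_s}$. Iterating it shows that $\widetilde\pi_T$ is the time-$T$ marginal of the law proportional to $\exp\big(\sum_{s=1}^T\Phi_s(x_s)\big)\rho$.

The weights $\omega_{(s,v)}=e^{\beta d(J,v)}$ are admissible for $\rho$. By (S5) and the definition of $\ell(J)$, Lemma S1.1(b) applies with $c=2\lambda^2e^{-\beta\ell(J)}$. A function $h$ of $x_T^J$ with $|h|\le1$ has $[h]\le2\operatorname{card}(J)$, and the theorem follows. ∎

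*Proof of Corollary 3.3.* By (G), $d(J,v)+d(v,k_s\setminus B)\ge d(J,\partial B)$ for $v\in B$. Hence $e^{-\beta\ell(J)}$ is at most the maximum appearing in $\mathcal E_{\rm bias}$. Since $1-\epsilon_d/\epsilon_u\le\delta<1/12$, we have $\lambda\le\frac{12}{11}(1-\epsilon_d/\epsilon_u)$. By (S2), we also have $\lambda\le e^{-\beta}/11$. Multiplying these gives $2\lambda^2\le\frac15e^{-\beta}(1-\epsilon_d/\epsilon_u)$. ∎

### S2.2. Proof of Theorem 3.4

Let $\widehat\mu_s\propto p_{s+1}\widehat\pi_s$. Generate the sample at time $s$ in two stages. First draw ancestors $\zeta_1,\dots,\zeta_N$ independently from $\widehat\mu_{s-1}$. Then draw each $\xi_n$ independently with density $f_s^{k_s}(\cdot,\zeta_n)$. With $\widehat\eta^B=N^{-1}\sum_n\delta_{\xi_n^B}$, we have
$$
\widehat\mu_s\propto e^{H_s}\bigotimes_{B\in\mathcal B(k_s)}\big(g_s^B\,\widehat\eta^B\big). \tag{S6}
$$

Treat clusters as coordinates of weight one, so that $[h]=\sum_B\operatorname{osc}_Bh$. Put $\Gamma=(\gamma_u/\gamma_d)^b$ and
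$$
e_s=\sup_{[h]\le1}\|\widehat\mu_s(h)-\widetilde\mu_s(h)\|_2,\qquad 
\alpha_s=\frac65\sqrt{\frac\Gamma N}+\frac{e_{s-1}}{10},
$$
where the supremum is over deterministic $h$. We will prove that $e_s\le5\alpha_s$.

In Steps 1 and 2, fix $s$ and $B\in\mathcal B(k_s)$. Write $\eta=q_s^B\psi$, $\widehat\eta=\widehat\eta^B$ and $g=g_s^B/\eta(g_s^B)$, so that $\eta(g)=1$ and $g\le\Gamma$. Let $\mathcal F$ be generated by the earlier samples, the ancestors, and the coordinates of the $\xi_n$ outside $B$. Given $\mathcal F$, the $\xi_n^B$ are independent with densities $f_s^B(\cdot,\zeta_n)$.

**Step 1.** We show that every $\mathcal F$-measurable random function $\varphi$ with $|\varphi|\le g$ satisfies
$$
\|\widehat\eta(\varphi)-\eta(\varphi)\|_2\le\alpha_s. \tag{S7}
$$
For a configuration $y$ on $B$, let $h_y(z)=f_s^B(y,z)/q_s^B(y)$. This function is deterministic, and $\widetilde\mu_{s-1}(h_y)=1$. It depends only on the $z^v$ with $v\in B$, and changing one of them changes $\log h_y$ by at most $\lambda$. By (S2),
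$$
h_y\le e^{b\lambda}\le\tfrac{11}{10},\qquad [h_y]\le\sum_v\operatorname{osc}_vh_y\le\tfrac{11}{10}b\lambda\le\tfrac1{10}.
$$

The conditional mean $\bar\eta$ of $\widehat\eta$ given $\mathcal F$ has density $N^{-1}\sum_nh_y(\zeta_n)$ with respect to $\eta$. Comparing this average first with $\widehat\mu_{s-1}(h_y)$ and then with $\widetilde\mu_{s-1}(h_y)$ gives
$$
\Big\|\frac{d\bar\eta}{d\eta}(y)-1\Big\|_2\le\frac{N^{-1/2}+e_{s-1}}{10}.
$$
Since $|\bar\eta(\varphi)-\eta(\varphi)|\le\int g\,|d\bar\eta/d\eta-1|\,d\eta$ and $\eta(g)=1$, Minkowski's inequality gives the same bound for $\|\bar\eta(\varphi)-\eta(\varphi)\|_2$. Conditional independence gives
$$
\mathbb E\big[|\widehat\eta(\varphi)-\bar\eta(\varphi)|^2\,\big|\,\mathcal F\big]\le\frac{\bar\eta(g^2)}N\le\frac{11\,\Gamma}{10\,N}.
$$
Now (S7) follows from $\Gamma\ge1$ and $\sqrt{11/10}+1/10<6/5$.

**Step 2.** Let $E_B$ be the averaging operator of the measure (S4). For a deterministic bounded $u$, put $U=u-E_Bu$ and $a=\operatorname{osc}_Bu$, so that $|U|\le a$ and $E_BU=0$. We show that
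$$
\|\widehat\mu_s(U)\|_2\le\tfrac52\,a\,\alpha_s. \tag{S8}
$$
Write $x=(y,\bar y)$ with $y=x^B$, and fix a configuration $y_0$ on $B$. By (1), (S2) and (S3), $\operatorname{osc}_BH_s\le2/11$. Hence
$$
K(y,\bar y):=e^{H_s(y,\bar y)-H_s(y_0,\bar y)}\in\big[\tfrac9{11},\tfrac{11}9\big].
$$
Let $\nu$ be the probability measure proportional to $e^{H_s(y_0,\cdot)}\bigotimes_{B'\ne B}(g_s^{B'}\widehat\eta^{B'})$. It is $\mathcal F$-measurable, and (S6) becomes
$$
\widehat\mu_s(dy,d\bar y)=Z^{-1}K(y,\bar y)\,g(y)\,\widehat\eta(dy)\,\nu(d\bar y),\qquad Z\ge\tfrac9{11}\widehat\eta(g).
$$

Set $\varphi(y)=g(y)\int U(y,\bar y)K(y,\bar y)\,\nu(d\bar y)$. Then $\varphi$ is $\mathcal F$-measurable, $|\varphi|\le\frac{11}9ag$, and $\widehat\mu_s(U)=\widehat\eta(\varphi)/Z$. The identity $E_BU=0$ says that $\int UKg\,d\eta=0$ for every $\bar y$, so $\eta(\varphi)=0$. Therefore
$$
|\widehat\mu_s(U)|\le|\widehat\mu_s(U)|\,\widehat\eta(g)+a\,|1-\widehat\eta(g)|
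\le\tfrac{11}9\,|\widehat\eta(\varphi)-\eta(\varphi)|+a\,|\widehat\eta(g)-\eta(g)| .
$$
Apply (S7) to both terms. Since $(11/9)^2+1<5/2$, this proves (S8).

**Step 3.** By (1), (S2) and (S3), $\sum_{B'\ne B}\operatorname{osc}_{BB'}H_s\le4bDL\le2$. Thus unit weights on the clusters are admissible for (S4). Given $h$ with $[h]\le1$, Lemma S1.1(a) provides a deterministic $u$ with $[u]\le2$ and
$$
\widehat\mu_s(h)-\widetilde\mu_s(h)=\sum_B\widehat\mu_s(u-E_Bu).
$$
Summing (S8) over the clusters gives
$$
e_s\le5\alpha_s=6\sqrt{\Gamma/N}+\tfrac12e_{s-1}.
$$
Since $e_0=0$, it follows that $e_T\le12\sqrt{\Gamma/N}$. Finally, $\widehat\mu_T=\widehat\pi_T$ and $\widetilde\mu_T=\widetilde\pi_T$, and a function of one cluster with $|h|\le1$ has $[h]\le2$. Hence
$$
|||\widetilde\pi_T-\widehat\pi_T|||_J\le24\sqrt{\Gamma/N}. \qquad∎
$$
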